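# Learning to Restart: The Minimax Cost of an Unknown Running-Time Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Restarting is the standard remedy for randomized procedures with erratic running times. If the best restart strategy needs expected time $\ell$, then not knowing the running-time distribution costs a factor $\Theta(\log \ell)$ on a single task (Luby, Sinclair and Zuckerman, 1993). We determine how fast this factor can be learned away over many tasks, when an aborted run never reveals how long it would have taken. For $n$ tasks and $K$ solvers, the minimax total time exceeds $n\ell$ by
$$\Theta\big(\ell\sqrt{nK\log \ell}+\ell K\log \ell\big).$$
The hidden constants are absolute. Our algorithm is deterministic, knows neither $n$ nor $\ell$, and needs no moment or smoothness assumptions. Its guarantee extends to rules that abort a run when a monitored score crosses a threshold, provided that timeouts cannot beat the best such rule. The lower bound holds once $K\log\ell$ exceeds an absolute constant, even for strategies that suspend and resume runs.

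## 1 Introduction

Many randomized procedures either finish quickly or stall for a very long time. Examples include satisfiability solvers (Gomes et al., 1998), training from a random initialization, and sampling from a generative model until a verifier accepts. It then pays to abort long runs and start again. If a run has length $X$ and is aborted at a cutoff $\theta$, the best expected time per solution is
$$\ell=\inf_\theta\frac{\mathbb E[\min\{X,\theta\}]}{\mathbb P[X\le\theta]}.$$
Luby et al. (1993) proved that no strategy beats $\ell$. They also proved that, without knowledge of the distribution, the best possible guarantee is $\Theta(\ell\log\ell)$.

A solver is rarely used only once. Consider a user who needs $n$ solutions and faces the same running-time distribution each time. Repeating the universal strategy of Luby et al. costs $O(n\ell\log\ell)$. Gagliolo and Schmidhuber (2007) proposed learning the cutoff along the way. To our knowledge, the optimal cost of doing so has remained open, including the number of tasks needed before the logarithm disappears.

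Three features make the problem hard. First, feedback is censored, and a single uncensored run may never end. Second, the scale $\ell$ is unknown, and the best cutoff may succeed with tiny probability. Third, the quantity at stake is itself a logarithm, so an answer up to logarithmic factors would miss the point.

**Contributions.** We settle the problem up to absolute constants, for any number $K$ of solvers. Let $M=K\log_2(2+\ell)$. One algorithm has expected total time $n\ell+O(\ell\sqrt{nM}+\ell M)$ for all $n$ at once (Theorem 3.1), and this is optimal (Theorem 5.1). Thus $\Theta(M)$ tasks are necessary and sufficient for a constant overhead, and $\Theta(M/\epsilon^2)$ tasks for an overhead of $1+\epsilon$. The case $n=K=1$ recovers the classical bound. We prove the upper bound in a broader model that includes score-based early stopping.

**Related work.** Other universal strategies for a single task appear in Scaman (2023) and Ashur and Har-Peled (2025). Gagliolo and Schmidhuber (2007) use a bandit algorithm to divide time between the universal strategy and a fitted one. Streeter et al. (2007) and Streeter and Golovin (2008) learn schedules for heterogeneous tasks, a more general setting with weaker guarantees. Kautz et al. (2002) and Streeter (2019) compute restart rules that use observations of the run, given a model or previously collected runs. Algorithm configuration (Kleinberg et al., 2017; Weisz et al., 2019) also caps runs, but seeks a solver with a small capped mean.

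The closest work is Cayci et al. (2020), who study bandits with restarts and general rewards under a time budget $\tau$. They obtain regret $O(\log\tau)$ for finitely many cutoffs and $O(\sqrt{\tau\log\tau})$ for a continuum. They assume finite fourth moments, and their constants depend on the instance. For finitely many cutoffs they also assume that the smallest one succeeds with probability bounded away from zero. These bounds therefore do not say when the overhead of Luby et al. vanishes.

We use several known ideas. Moving a threshold in one direction only lets censored data be treated as an i.i.d. sample on the range that still matters. Cesa-Bianchi et al. (2015), Zhao and Chen (2019) and Ge et al. (2025) use this device, the last with a uniform band around the empirical CDF. Tolerating a constant error probability in order to avoid logarithms is the idea behind MOSS (Audibert and Bubeck, 2009). Testing against a target value appears in Bubeck et al. (2013), and our outer search is an up-and-down method (Dixon and Mood, 1948). Lemmas 4.2 and 4.4 are related to ageing inequalities in reliability theory (Barlow and Proschan, 1975), and to the fact that optimally restarted processes have small fluctuations (Pal and Reuveni, 2017). The lower bound uses the change of measure of Auer et al. (2002) on geometrically spaced completion times, in the spirit of the hard instances of Luby et al.

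## 2 Problem Formulation

There are $K$ solvers. A *run* consists of a completion time $X\in[1,\infty]$ and a nondecreasing, right-continuous *score* $\sigma:[1,\infty)\to[0,\infty)$. Runs are independent, and the unknown law of $(X,\sigma)$ depends only on the solver. For a threshold $\theta\in[0,\infty]$, let
$$\tau_\theta=\inf\{t\ge1:\sigma(t)\ge\theta\},$$
which is nondecreasing and left-continuous in $\theta$. The classical *cutoff model* is the case $\sigma(t)=t$. In general, $\sigma$ can be the running maximum of a warning signal, such as the output of a learned failure predictor.

The learner repeatedly picks a solver, a threshold $\theta$ and a timeout $u\in[0,\infty]$. The time consumed and the indicator of completion are
$$U(\theta,u)=\min\{X,\tau_\theta,u\},\qquad V(\theta,u)=\mathbf 1\big(X\le\min\{\tau_\theta,u\},\ X<\infty\big).$$
The learner sees $U$, $V$ and the score up to time $U$. This determines the outcome under every smaller threshold, but in general not under larger ones.

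Let $C_k(\theta,u)$ and $F_k(\theta,u)$ be the means of $U$ and $V$ for solver $k$. Our benchmark is
$$\ell=\inf_{k,\theta}\frac{C_k(\theta,\infty)}{F_k(\theta,\infty)}\ge1,$$
which we take to be finite.

**Assumption 2.1.** $C_k(\theta,u)\ge\ell F_k(\theta,u)$ for all $k,\theta,u$.

In words, adding a timeout cannot beat the best threshold. *In the cutoff model this always holds*, because a cutoff combined with a timeout is another cutoff. For general scores, it holds whenever some threshold rule is optimal among all stopping rules.

Let $T_n$ be the total running time up to the $n$-th completion. As in Luby et al. (1993), the learner's bookkeeping is free. The regret is
$$R_n=\mathbb E[T_n]-n\ell .$$
Define the *waste* of a run as $C-\ell F\ge0$, with $C$ and $F$ evaluated at that run's solver, threshold and timeout. These are the conditional means of $U$ and $V$ given the past. Hence, for any strategy that almost surely reaches $n$ completions,
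$$R_n=\mathbb E\big[\text{total waste of the runs up to the $n$-th completion}\big].\tag{1}$$
In particular, a learner who knows all the distributions cannot beat $n\ell$.

Throughout, $\log$ has base 2, $M=K\log(2+\ell)$, and $x\lesssim y$ means $x\le cy$ for an absolute constant $c$.

## 3 Algorithm

A natural approach is to keep confidence intervals for all thresholds and discard those that are provably worse than another. However, no threshold is provably worse until something completes, and the union bounds cost logarithms. We instead guess a target $L$ for $\ell$ and discard thresholds that fall short of the target.

This is done by a *sweep*, which has a target $L$ and a precision $B\ge128$ that is a power of two. Set
$$H=L\sqrt B,\qquad Q=\lceil KB^2\log(2+L)\rceil,\qquad h_i=\min\{B,\ B^{1/2}i^{1/4}\}.$$
The sweep tries the solvers in turn, always with timeout $H$. Write $U_j(\theta)$ and $V_j(\theta)$ for the outcome of the current solver's $j$-th run in this sweep under threshold $\theta$. After $i$ runs, call $\theta$ *affordable* if
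$$\sum_{j\le i}U_j(\theta)\ \le\ L\Big(\sum_{j\le i}V_j(\theta)+h_i\Big).\tag{2}$$
That is, $\theta$ meets the target once it is credited with $h_i$ imaginary completions.

The next run uses the largest affordable threshold not exceeding the current one. Thresholds never increase, so (2) can be evaluated from the censored data. The largest one exists whenever any does, since $U_j$ is left-continuous and $V_j$ is nondecreasing.

For intuition, take the cutoff model with constant $B$, and suppose nothing completes. The cutoffs then fall like $L/i$, and their sum is of order $L\log L$. This is the logarithm of Luby et al. The gradual growth of $h_i$ prevents a second logarithm in $B$.

The credit $h_i$ is too small to give a high-probability confidence band, so a sweep may err when $L$ is close to $\ell$. An outer search that moves $L$ in both directions repairs these errors.

---

**Algorithm 1** Descending Threshold Search

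**Sweep**$(L,B)$:

1. If $H<1$, reject.
2. For $k=1,\dots,K$, set $\theta_1=\infty$ and repeat for $i=1,2,\dots$:
   - Run solver $k$ with threshold $\theta_i$ and timeout $H$.
   - If this sweep now has $Q$ completions in total, accept.
   - If no $\theta\le\theta_i$ satisfies (2), move to the next solver.
   - Otherwise, let $\theta_{i+1}$ be the largest such $\theta$.
3. Reject.

**Test**$(L,B)$: perform six fresh sweeps, and accept if all six accept.

**Main**: set $L=1$. For $B=128,256,512,\dots$, perform one *epoch*:

1. Call Test$(L,B)$.
2. If it accepted, keep dividing $L$ by $1+1/B$ and testing until a test rejects. If it rejected, keep multiplying $L$ by $1+1/B$ and testing until a test accepts.
3. Set $L$ to the most recently accepted target. This is the epoch's output.

---

The algorithm runs indefinitely and takes only $K$ as input. Its guarantee is as follows.

**Theorem 3.1.** *Under Assumption 2.1, and in particular for all running-time distributions in the cutoff model, Algorithm 1 satisfies*
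$$R_n\ \lesssim\ \ell\sqrt{nM}+\ell M\qquad\text{for every }n\ge1.$$

## 4 Proof of Theorem 3.1

We use two standard facts. By Ville's inequality, a nonnegative supermartingale started at 1 ever exceeds $e^x$ with probability at most $e^{-x}$. Also, a Poisson variable with integer mean $i$ has median $i$ (Choi, 1994).

We begin with a uniform deviation bound for nested events.

**Lemma 4.1.** *Let $(E_\theta)_{\theta\in[0,\infty]}$ be an increasing family of events, let $\hat{\mathbb P}$ be the empirical measure of $i$ i.i.d. samples, and let $\lambda\in(0,1]$. Define*
$$Z^+=\sup_\theta\big(\hat{\mathbb P}[E_\theta]-(1+\lambda)\mathbb P[E_\theta]\big)_+,\qquad Z^-=\sup_\theta\big((1-\lambda)\mathbb P[E_\theta]-\hat{\mathbb P}[E_\theta]\big)_+ .$$
*Then both have $L^2$ norm at most $2/(\lambda i)$.*

*Proof.* By the quantile transform, it suffices to treat the events $\{\xi\le v\}$, $v\in[0,1]$, for uniform $\xi$. Take i.i.d. uniforms $\xi_1,\xi_2,\dots$ and an independent $\nu\sim\mathrm{Poisson}(i)$. Then $\Pi(v)=\sum_{j\le\nu}\mathbf 1(\xi_j\le v)$ is a Poisson process of rate $i$. Hence $\exp(s\Pi(v)-(e^s-1)iv)$ is a martingale for every real $s$.

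Take $s=\pm\lambda$, and use $e^\lambda-1\le\lambda(1+\lambda)$ and $1-e^{-\lambda}\ge\lambda(1-\lambda)$. By Ville's inequality, each of
$$\sup_v\big(\Pi(v)-(1+\lambda)iv\big)\qquad\text{and}\qquad\sup_v\big((1-\lambda)iv-\Pi(v)\big)$$
exceeds $ix$ with probability at most $e^{-\lambda ix}$.

The first supremum is at least $iZ^+$ on $\{\nu\ge i\}$, and the second is at least $iZ^-$ on $\{\nu\le i\}$. Both events have probability at least $1/2$ and are independent of the $\xi_j$. Therefore $\mathbb P[Z^\pm>x]\le2e^{-\lambda ix}$, and integrating gives $\mathbb E[(Z^\pm)^2]\le4/(\lambda i)^2$. ∎

When the solver and threshold are fixed, we abbreviate
$$C(u)=C_k(\theta,u),\qquad F(u)=F_k(\theta,u),\qquad S(u)=\mathbb P[\min\{X,\tau_\theta\}>u],$$
so that $C(u)=\int_0^uS$. The following lemma replaces moment assumptions. It says that a rule can have a heavy tail only to the extent that it is wasteful.

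**Lemma 4.2.** *Let $a\in(0,\ell]$ and $b\in(0,\infty]$ with $C(b)<\infty$, and put $d=C(b)-aF(b)\ge0$. For all finite $u\le b$,*
$$G(u):=\int_u^bS\ \le\ d+aF(b)e^{-u/a}.$$

*Proof.* Assumption 2.1 gives $C(u)\ge aF(u)$, so
$$G(u)=C(b)-C(u)\le d+a\big(F(b)-F(u)\big)\le d+aS(u).$$
Since $G'=-S$ almost everywhere, $e^{u/a}(G(u)-d)$ is nonincreasing. At $u=0$ it equals $aF(b)$. ∎

We measure the position of a target $L$ by
$$r=L/\ell,\qquad z=B(r-1).$$
We now bound the waste of a sweep, and show that targets well below $\ell$ are usually rejected.

**Lemma 4.3.** *A sweep ends almost surely, and its total waste $W$ satisfies $\mathbb E[W]\lesssim\ell MB\,r(1+|z|)$. If $z\le-56$, it accepts with probability $\lesssim r/|z|$.*

*Proof.* We may assume $H\ge1$, so every run takes time at least 1. Let $a=\min\{\ell,2L\}$. Draw an infinite i.i.d. sequence of runs for each solver in advance. The sums in (2) are then defined for all $i$ and $\theta$, whether or not they are observed.

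*Step 1: affordable thresholds.* Fix a solver and $i\ge1$, and set
$$\phi(u)=\min\{1/2,\ e^{u/(2a)}/h_i\}.$$
Let $Z^+$ be the variable of Lemma 4.1 for the events $\{V(\theta,H)=1\}$ and $\lambda=1/h_i$. For each $u$, let $Z_u^-$ be the variable for the events $\{\min\{X,\tau_\theta\}>u\}$ and $\lambda=\phi(u)$. Define
$$Y_i=\frac{Lh_i}{i}+LZ^++\int_0^HZ_u^-\,du .$$
Since $h_i\ge\sqrt B$, we have $\int_0^H du/\phi(u)\le2H+2ah_i\le6Lh_i$. Minkowski's inequality and Lemma 4.1 give
$$\|Y_i\|_2\le15Lh_i/i.\tag{3}$$

Take any $\theta$ that is affordable after $i$ runs. Write $C=C(H)$, $F=F(H)$ and $d=C-aF$, and let $\hat C,\hat F$ be the corresponding empirical means. Integration by parts and Lemma 4.2 with $b=H$ yield
$$\int_0^H\phi S=\phi(0)G(0)+\int_0^H\phi'G\le d\,\phi(H)+aF\Big(\phi(0)+\int_0^\infty\phi'(u)e^{-u/a}du\Big)\le\frac d2+\frac{2aF}{h_i}.$$
The definitions of $Z_u^-$ and $Z^+$, together with (2), give
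$$C\le\hat C+\int_0^H\phi S+\int_0^HZ_u^-\,du,\qquad \hat C\le L\hat F+\frac{Lh_i}i,\qquad \hat F\le\Big(1+\frac1{h_i}\Big)F+Z^+ .$$
Combining these and using $a\le2L$,
$$d/2\le(L-a+5L/h_i)F+Y_i .$$
Because $C\ge1$, we have $1/B\le(d+aF)/B\le d/4+2LF/B$. Also $F/h_i\le F/B+\mathbf 1(i<B^2)/h_i$. Writing $Y_i\le 1/B+(Y_i-1/B)_+$, we obtain
$$\frac d4\le\Big(L-a+\frac{7L}B\Big)F+Y_i',\qquad Y_i':=\frac{5L}{h_i}\mathbf 1(i<B^2)+\Big(Y_i-\frac1B\Big)_+.\tag{4}$$
This holds for all affordable $\theta$ at once, and hence for $\theta_{i+1}$. For the solver's first run, the inequality in (4) holds with $Y_0':=LB$, since $d+aF=C\le H\le LB$.

*Step 2: summing the errors.* We have $\sum_{i\le B^2}1/h_i\le4B/3$ and $\sum_{i\le B^2}h_i/i\le4B$. By (3), the indices $i\le B^2$ contribute $\lesssim LB$ to $\sum_i\mathbb E[Y_i']$.

Let $I=\lceil1+L\rceil B^2$. The indices $B^2<i\le I$ contribute at most $15LB\ln(2+L)$. For $i>I$, use $(y-1/B)_+\le By^2$. By (3), these indices contribute at most $225L^2B^3/I\le225LB$. Thus
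$$\sum_{i\ge0}\mathbb E[Y_i']\lesssim LB\log(2+L).$$

*Step 3: summing over runs.* Let $N\le Q$ be the number of completions in the sweep, and let $\Gamma=LKB\log(2+L)$. Note that $B\Gamma/L\le Q\le2B\Gamma/L$.

Over the runs actually made, the sum of $F$ has mean $\mathbb E[N]$, and the sum of $d$ has mean $\mathbb E[W]+(\ell-a)\mathbb E[N]$. Summing (4) over these runs and using $Y'_i\ge0$ gives, for an absolute constant $c$,
$$\frac14\mathbb E[W]\le\Big(L-a-\frac{\ell-a}4+\frac{7L}B\Big)\mathbb E[N]+c\Gamma.\tag{5}$$
The expected duration $\mathbb E[W]+\ell\,\mathbb E[N]$ is therefore finite, so the sweep ends almost surely.

Suppose $L\ge\ell$. Then $a=\ell$, and (5) gives $\mathbb E[W]\lesssim\Gamma(1+z/r)$. Concavity gives $\log(2+r\ell)\le r\log(2+\ell)$, so $\Gamma\le\ell MBr^2$. Since $r\le1+z$, the bound on $\mathbb E[W]$ follows.

Suppose $L<\ell$. Then $L\le a\le\ell$, so the coefficient of $\mathbb E[N]$ in (5) is at most $7L/B-(\ell-L)/4$. Hence $\mathbb E[W]\lesssim\Gamma\le\ell MBr$.

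Finally, if $z\le-56$, then $\ell-L\ge56L/B$, and that coefficient is at most $-(\ell-L)/8$. As $W\ge0$, we get $\mathbb E[N]\le8c\Gamma/(\ell-L)$. By Markov's inequality,
$$\mathbb P[\text{accept}]\le\frac{\mathbb E[N]}Q\le\frac{8cL}{B(\ell-L)}=\frac{8cr}{|z|}.\qquad∎$$

Conversely, targets well above $\ell$ are rarely rejected.

**Lemma 4.4.** *If $z\ge0$, a sweep rejects with probability $\lesssim e^{-\sqrt z/32}$.*

*Proof.* We may assume $z\ge2$. Note that $H/\ell\ge\sqrt B$. By the definition of $\ell$, we can fix a solver and a threshold $\theta^*$ with $f:=F(\infty)>0$ and
$$d:=C(\infty)-\ell f\le\tfrac1{10}\,\ell fe^{-H/\ell}.$$
If $\theta^*$ satisfies (2) for every $i$, then $\theta_i\ge\theta^*$ by induction. The sweep then never abandons this solver, so it cannot reject. It remains to bound the probability that $\theta^*$ ever violates (2).

*Step 1: a supermartingale.* Let $A(u)=C(u)-\ell F(u)\ge0$. Lemma 4.2 with $a=\ell$ and $b=\infty$ gives
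$$\ell S(H)\le G(H-\ell)\le d+\ell fe^{1-H/\ell}.$$
Since $F(H)\ge f-S(H)$, it follows that $F(H)\ge f/2$ and $A(H)\le d+\ell S(H)\le3\ell fe^{-H/\ell}$. For $B\ge128$, this implies
$$e^{H/(4\ell)}A(H)\le6e^{-3\sqrt B/4}\,\ell F(H)\le\ell F(H)/B.\tag{6}$$

Fix $\mu\in(0,1/4]$, and put $w(u)=e^{\mu u/\ell}$ and $\beta=\mu(1+1/B)$. For $U=U(\theta^*,H)$ and $V=V(\theta^*,H)$,
$$\mathbb E\big[w(U)(1-\beta)^V\big]=1+\frac\mu\ell\int_0^Hw\,dC-\beta\int_{(0,H]}w\,dF\le1+\frac\mu\ell\int_{(0,H]}w\,dA-\frac\mu BF(H).$$
Since $A(0)=0$, $A\ge0$ and $w$ is increasing, integration by parts gives $\int w\,dA\le w(H)A(H)$. By (6), the expectation is at most 1.

Moreover, $-\ln(1-\beta)\le\beta+\beta^2\le\mu(1+1/B+2\mu)$. Hence $\exp(\Lambda_i)$ is a supermartingale, where
$$\Lambda_i=\mu\Big(\frac1\ell\sum_{j\le i}U_j(\theta^*)-\Big(1+\frac1B+2\mu\Big)s_i\Big),\qquad s_i=\sum_{j\le i}V_j(\theta^*)\le i.$$
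If (2) fails at $i$, then $r-1-1/B\ge z/(2B)$ gives
$$\Lambda_i>\mu\Big(rh_i+\Big(\frac z{2B}-2\mu\Big)s_i\Big).\tag{7}$$

*Step 2: blocks.* For $y\in\{1,2,4,\dots\}$, let block $y$ consist of the indices $i$ with $B/y\le h_i<2B/y$. These blocks cover all $i\ge1$. We apply (7) with two choices of $\mu$.

- Take $\mu=z/(4Br)=(r-1)/(4r)\le1/4$. Then $2\mu\le z/(2B)$, so a failure in block $y$ forces $\Lambda_i>z/(4y)$.
- Suppose $y\ge2$ and block $y$ is nonempty. Then $y<2\sqrt B$, and its indices satisfy $i<16B^2/y^4$. Take $\mu=y^2/(32B)\le1/8$. A failure in block $y$ forces $\Lambda_i>\mu(B/y-B/y^2)\ge y/64$.

We have $\max\{z/(4y),\,y/64\}\ge\sqrt z/32+y/128$. By Ville's inequality and a union bound, the failure probability is at most
$$e^{-z/4}+e^{-\sqrt z/32}\sum_{y=2,4,\dots}e^{-y/128}\lesssim e^{-\sqrt z/32}.\qquad∎$$

The last lemma shows that an epoch ends near $\ell$ wherever it starts.

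**Lemma 4.5.** *Consider an epoch with precision $B$ that starts from a fixed target with position $z_0$. Its expected waste is $\lesssim\ell MB(1+|z_0|)^2$. The position of its output satisfies $\mathbb E[(1+|z_{\rm out}|)^4]\lesssim1$.*

*Proof.* A test consists of six independent sweeps. By Lemmas 4.3 and 4.4,
$$\mathbb P[\text{test accepts}]\lesssim r(1+|z|)^{-6}\ \text{ if }z<0,\qquad \mathbb P[\text{test rejects}]\lesssim(1+z)^{-6}\ \text{ if }z\ge0.\tag{8}$$
For $-56<z<0$ the first bound is trivial, since then $r>1/2$. The two bounds tend to zero as $L\to0$ and $L\to\infty$ respectively, so the epoch ends almost surely.

The possible targets are $L_j=L_0(1+1/B)^j$ for $j\in\mathbb Z$, and each is tested at most once, on fresh runs. Their positions satisfy $z_{j+1}-z_j=r_j$. Here $r_j<1$ if $z_j<0$, and $r_j\le1+z_j$ otherwise. So $1+|z|$ is within a factor 2 of $1+|z_j|$ on $[z_j,z_{j+1}]$, and for every real $p$,
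$$r_j(1+|z_j|)^p\le2^{|p|}\int_{z_j}^{z_{j+1}}(1+|z|)^p\,dz.\tag{9}$$

The output is $L_j$ only if $L_j$ is accepted and $L_{j-1}$ is rejected. This has probability $\lesssim r_j(1+|z_j|)^{-6}$. Indeed, (8) applies if $z_j<0$ or $z_{j-1}\ge0$, and in the remaining case $0\le z_j<1$ and the bound is trivial. Summing with (9) for $p=-2$ proves the moment bound.

By Lemma 4.3, the expected waste is
$$\lesssim\ell MB\sum_j\mathbb P[L_j\text{ is tested}]\;r_j(1+|z_j|).$$
By (9) with $p=1$, the indices with $|z_j|\le|z_0|+1$ contribute $\lesssim(1+|z_0|)^2$ to this sum.

If $z_j>|z_0|+1$, then $L_j$ is tested only after $L_{j-1}$ is rejected, and $z_{j-1}\ge0$. If $z_j<-|z_0|-1$, then $L_j$ is tested only after $L_{j+1}$ is accepted, and $z_{j+1}<0$. In both cases (8) bounds the probability by $\lesssim(1+|z_j|)^{-6}$. By (9) with $p=-5$, these indices contribute $\lesssim1$. ∎

**Theorem 3.1 (restated).** *For every $n\ge1$, Algorithm 1 satisfies $R_n\lesssim\ell\sqrt{nM}+\ell M$.*

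*Proof.* Number the epochs $e=0,1,\dots$, with precisions $B_e=2^{e+7}$. Each ends almost surely and contains a completion, so (1) applies.

Let $L^{(e)}$ be the starting target of epoch $e$, and let $\zeta_e=B_e(L^{(e)}/\ell-1)$. We have $|\zeta_0|\le128$. For $e\ge1$, $\zeta_e$ is twice the output position of the previous epoch. Lemma 4.5 therefore gives
$$\mathbb E[(1+|\zeta_e|)^4]\lesssim1\qquad\text{for all }e.\tag{10}$$
Let $\mathcal E_e$ be the event that epoch $e$ starts with fewer than $n$ completions. Waste is nonnegative, so (1) and Lemma 4.5 give
$$R_n\lesssim\ell M\sum_{e\ge0}B_e\,\mathbb E\big[(1+|\zeta_e|)^2\,\mathbf 1(\mathcal E_e)\big].$$

By (10), the epochs with $B_e\le\max\{128,\sqrt{8n/M}\}$ contribute $\lesssim1+\sqrt{n/M}$ to this sum.

Now consider any later epoch $e$. Epoch $e-1$ accepted $L^{(e)}$, so it produced at least $KB_{e-1}^2\log(2+L^{(e)})$ completions. If $L^{(e)}\ge\ell/2$, this is at least $MB_e^2/8>n$. Hence $\mathcal E_e$ implies $L^{(e)}<\ell/2$, and so $|\zeta_e|>B_e/2$. By (10), epoch $e$ contributes at most
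$$B_e\cdot\frac4{B_e^2}\,\mathbb E[(1+|\zeta_e|)^4]\lesssim\frac1{B_e}.$$
These terms have a bounded sum. Therefore $R_n\lesssim\ell M(1+\sqrt{n/M})$. ∎

## 5 Lower Bound

Theorem 3.1 is tight already in the cutoff model, and against a stronger learner. The learner may now randomize, know $n$ and the scale of $\ell$, and suspend and resume any number of runs. It pays for the total work done.

**Theorem 5.1.** *Let $n\ge1$ and $\bar\ell\ge8$, and suppose $m:=K\lfloor\log(\bar\ell/4)\rfloor\ge20$. For every such learner, there is an instance of the cutoff model with $\ell\in[\bar\ell/4,\bar\ell]$ and*
$$R_n\ge\frac{3\bar\ell}{80}\max\Big\{\frac{\sqrt{nm}}{20},\ \frac m{400}\Big\}\gtrsim\ell\sqrt{nM}+\ell M .$$

*Proof.* Define $\Delta>0$ and $\rho>0$ by
$$\frac{\Delta^2}{1+\Delta}=\frac m{400n},\qquad(1+\Delta)\rho=\frac4{\bar\ell}.$$

*The instances.* Every run passes through consecutive segments of lengths $2^j$, for $0\le j<\lfloor\log(\bar\ell/4)\rfloor$. It can complete only at the end of a segment. If it survives all segments, it never completes.

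A *trial of type* $b=(k,j)$ occurs when a run of solver $k$ reaches the end of segment $j$. There are $m$ types. In the reference instance $\mathbb P_0$, such a trial completes the run with probability $p_b=\rho2^j$. Instance $\mathbb P_b$ raises this to $(1+\Delta)p_b\le1/2$ for type $b$ only. The outcome of a trial is independent of the past, however runs are interleaved.

*The benchmark.* Under $\mathbb P_b$ with $b=(k,j)$, consider running solver $k$ up to the end of segment $j$. The expected time is $C<2^{j+1}$. The run enters segment $j$ with probability at least $1-\rho2^j\ge1/2$, so it spends expected time at least $C/4$ there. Its completion probability is thus at least $\rho C(1+\Delta/4)$. On the other hand, no segment yields more than $4/\bar\ell$ expected completions per unit time. Hence
$$\frac{\bar\ell}4\le\ell\le\frac{4}{\rho(4+\Delta)}\le\bar\ell.\tag{11}$$

*A neglected type.* Let $N_b$ and $D_b$ count the trials and completions of type $b$ up to the $n$-th completion. Since $\sum_bD_b\le n$, some $b$ has $\mathbb E_0[D_b]\le n/m$. Fix this $b$.

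We have $\mathbb E_0[D_b]=p_b\mathbb E_0[N_b]$, and the Bernoulli divergence obeys $\mathrm{kl}(p,q)\le(q-p)^2/(q(1-q))$. For the history up to the $n$-th completion, the chain rule gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_b)=\mathbb E_0[N_b]\,\mathrm{kl}\big(p_b,(1+\Delta)p_b\big)\le\frac{2\Delta^2}{1+\Delta}\mathbb E_0[D_b]\le\frac1{200}.$$
By Pinsker's inequality, $\mathbb E_b[D_b]\le n/m+n/20\le n/10$.

*The regret.* We may assume $\mathbb E_b[T_n]<\infty$, so that $\sum_{b'}D_{b'}=n$ almost surely under $\mathbb P_b$. Each trial of type $(k',j')$ consumes $2^{j'}$ units of time. Therefore
$$\mathbb E_b[T_n]\ge\frac1\rho\Big(n-\mathbb E_b[D_b]+\frac{\mathbb E_b[D_b]}{1+\Delta}\Big)\ge\frac n\rho\Big(1-\frac\Delta{10(1+\Delta)}\Big).$$
Subtracting $n\ell$ and using (11),
$$R_n\ge\frac{n\Delta}\rho\Big(\frac1{4+\Delta}-\frac1{10(1+\Delta)}\Big)\ge\frac3{20}\cdot\frac{n\Delta}{(1+\Delta)\rho}=\frac3{80}\,n\Delta\bar\ell .$$
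Finally, both $\Delta$ and $\Delta^2$ are at least $m/(400n)$. ∎

## 6 Conclusion

Learning when to restart has the same minimax regret as a bandit problem with $K\log\ell$ arms, measured in units of $\ell$. Neither the continuum of cutoffs, the unknown scale, nor heavy tails cost more than a constant factor, and suspending runs saves at most a constant factor. We have not optimized the constants, and our model requires the runs of each solver to be identically distributed across tasks. For general scores, we leave open whether Assumption 2.1 can be dropped at no cost.

## Impact Statement

This work is theoretical. Its intended use is to reduce the computation spent on unproductive runs of randomized procedures.
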